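# Existence of Penalized Likelihood Estimates with Randomized Covariate Data: Sharp Conditions without Exactly Observed Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are known only through probability distributions, the penalized likelihood in a reproducing kernel Hilbert space is generally not convex. Ma, Dai, Klein, Klein, Lee and Wahba proved that it has a minimizer if the exactly observed subjects alone determine a unique fit in the null space of the penalty. We give a necessary and sufficient condition for existence that requires no exact observation. Under an interpolation condition weaker than their assumption, a critical smoothing parameter separates existence from nonexistence, and existence in the null space implies existence for all smoothing parameters. We characterize the penalties for which this holds for all data; they include every univariate polynomial smoothing spline. We then study Bernoulli splines of order $m\ge2$ with Berkson errors whose density is positive and analytic and has $m-1$ moments. For every regression function and every compact design with at least $m$ points, the estimate exists for all smoothing parameters with high probability if and only if the error density is a Pólya frequency function of order $m$. For cubic splines this means log-concavity.

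*Keywords:* penalized likelihood regression, randomized covariate data, existence of estimates, separation, Berkson error, total positivity.

## 1. Introduction

### 1.1. Penalized likelihood with randomized covariates

Consider independent responses $y_1,\dots,y_n$ from an exponential family. Given its covariate $x_i$, subject $i$ has likelihood $q_i(f(x_i))$, where
$$q_i(t)=\exp\{y_it-b(t)+c(y_i)\}.$$
The regression function $f$ belongs to a reproducing kernel Hilbert space $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ on a set $\mathscr T$, with $m=\dim\mathcal H_0<\infty$. The penalty is $J(u+h)=\|h\|^2$ for $u\in\mathcal H_0$, $h\in\mathcal H_1$.

If only a law $P_i$ is available for $x_i$, Ma, Dai, Klein, Klein, Lee and Wahba (2010) [11] estimate $f$ by minimizing
$$I_\lambda(f)=L(f)+\frac\lambda2J(f),\qquad L(f)=-\frac1n\sum_{i=1}^n\log\int q_i(f)\,dP_i. \tag{1.1}$$
Our subject is the set
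$$\Lambda=\{\lambda>0: I_\lambda\text{ has a minimizer in }\mathcal H\}.$$
The main result of [11], their Theorem 2.2, gives $\Lambda=(0,\infty)$ under the following condition.

ASSUMPTION A.1. Some subjects have exactly observed covariates, and the likelihood of these subjects alone has a unique maximizer over $\mathcal H_0$.

When $m\geq1$, this excludes every study in which all covariates carry error. The proof in [11] rests on coercivity of $I_\lambda$. For a Bernoulli cubic spline with normal errors in all covariates, coercivity fails for every sample.

### 1.2. Related work and contributions

With exact covariates the problem is convex, and a unique minimizer over $\mathcal H_0$ guarantees a minimizer over $\mathcal H$ for every $\lambda$; see Gu and Qiu (1993) [7] and Gu (2002) [6]. Existence over $\mathcal H_0$ is decided by the separation conditions of Silvapulle (1981) [15] and Albert and Anderson (1984) [1]. Recent treatments of parametric models include Correia, Guimarães and Zylkin (2019) [4] and Sablica, Hornik and Rusch (2026) [12].

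For Berkson errors, Burr (1988) [3] studied the parametric probit model, where the likelihood need not have a finite maximizer. Shklyar (2012) [14] gave conditions for consistency in simple logistic regression with normal errors. For (1.1) itself, we know of no existence theorem beyond [11].

We improve that theorem in four ways.

- Theorem 2.1 characterizes both existence and coercivity. Under an interpolation condition implied by A.1, it shows that $\Lambda$ is an interval starting at zero, possibly empty, and extends the classical null space theorem to (1.1).
- Theorem 2.4 identifies exactly the penalties for which the last two conclusions hold for all data.
- Theorem 2.5 gives a separation criterion for existence at small $\lambda$.
- Theorem 3.2 treats Bernoulli splines under Berkson sampling. Among positive analytic error densities with $m-1$ moments, it determines those that guarantee $\Lambda=(0,\infty)$ in large samples.

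Comparing an objective with its values at infinity is a standard device in optimization (Auslender and Teboulle, 2003 [2]) and in exponential families (Geyer, 1990 [5]). Our task is to compute these values for (1.1) and to decide when a finite function does as well.

### 1.3. Outline of paper

Section 2 concerns a fixed data set, and Section 3 concerns random samples with measurement error. Section 4 lists some remaining questions. The longer proofs are in Appendices A and B.

## 2. Existence with randomized covariates (theory)

### 2.1. Notations and main theorem

As in [11], $b$ is finite and strictly convex on $\mathbb R$, and each $q_i$ is bounded. Put $\mu=\sum_iP_i$. We assume that all members of $\mathcal H$ are measurable. This loses nothing: one can pass to the closed subspace $\mathcal H_B$ of measurable functions used in [11]. Since $m<\infty$, $J^{1/2}$ is an equivalent norm on the orthogonal complement of $\mathcal H_0\cap\mathcal H_B$ in $\mathcal H_B$.

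Because $\log q_i$ is strictly concave, there are three cases. Set
$$\mathcal C_i=\begin{cases}[0,\infty)&\text{if }q_i\text{ is increasing},\\ (-\infty,0]&\text{if }q_i\text{ is decreasing},\\ \{0\}&\text{otherwise}.\end{cases}$$
Each $q_i$ extends continuously to $[-\infty,\infty]$. We have $q_i(+\infty)>0$ exactly in the first case, and $q_i(-\infty)>0$ exactly in the second. Thus $L$ extends to measurable functions with values in $[-\infty,\infty]$. It is bounded below, may equal $+\infty$, and is continuous under $\mu$-a.e. convergence by dominated convergence.

For $g\in\mathcal H_0$, let $f^g$ equal $+\infty$ on $\{g>0\}$, $-\infty$ on $\{g<0\}$, and $f$ on $\{g=0\}$. If $f\in\mathcal H$, then $f^g$ is the pointwise limit of $f+tg$ as $t\to\infty$. For such $f$ and $g\ne0$, $L(f^g)$ is finite exactly when $g$ belongs to
$$\mathcal D=\{g\in\mathcal H_0\setminus\{0\}:P_i(g\in\mathcal C_i)>0\text{ for all }i\}.$$
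With $\inf\emptyset=\infty$, define
$$B(\lambda)=\inf_{g\in\mathcal D,\ f\in\mathcal H}\Big\{L(f^g)+\frac\lambda2J(f)\Big\},\qquad B=\inf_{g\in\mathcal D,\ u\in\mathcal H_0}L(u^g).$$

ASSUMPTION N.1 (Interpolation condition). For each $g\in\mathcal D$ and $f\in\mathcal H$, some $u\in\mathcal H_0$ equals $f$ $\mu$-a.e. on $\{g=0\}$.

THEOREM 2.1.

(a) *$I_\lambda$ has a minimizer if and only if $I_\lambda(f)\le B(\lambda)$ for some $f\in\mathcal H$. It is coercive if and only if $\mathcal D=\emptyset$, and in that case $\Lambda=(0,\infty)$.*

(b) *Under N.1, $(0,\lambda^*)\subseteq\Lambda\subseteq(0,\lambda^*]$, where*
$$\lambda^*=\sup\Big\{\frac{2(B-L(f))}{J(f)}:f\in\mathcal H,\ L(f)\le B\Big\}. \tag{2.1}$$
*A ratio with zero denominator is read as $\infty$, and $\sup\emptyset=0$.*

(c) *Under N.1, if $L$ has a minimizer over $\mathcal H_0$, then $\Lambda=(0,\infty)$.*

This contains Theorem 2.2 of [11]. Indeed, adding a member of $\mathcal D$ to $f$ cannot decrease the likelihood of an exactly observed subject. The uniqueness in A.1 therefore forces $\mathcal D=\emptyset$, and N.1 is then vacuous.

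Assumption N.1 also holds in the following situations, with no exact observations.

- $\mathcal H_0$ is a *Haar space*, meaning that its nonzero members have at most $m-1$ zeros. Then $\mathcal H_0$ interpolates arbitrary values on each such zero set. This covers univariate polynomial smoothing splines with arbitrary laws $P_i$.
- $\mathcal H_0$ consists of polynomials on $\mathbb R^d$, as for thin plate splines, and all $P_i$ have Lebesgue densities.

In the second situation, one Gaussian response or one positive Poisson count already makes $\mathcal D$ empty.

Part (a) also qualifies the remark in [11] that A.1 is unnecessary when $\mathcal H_0$ consists of the constants. This is true unless all $q_i$ are increasing or all are decreasing. In those two cases, adding a suitable constant improves every $f$.

The proof uses two lemmas, established in Appendix A.

LEMMA 2.2. *Let $f_r$ be measurable with values in $[-\infty,\infty]$, and suppose $L(f_r)$ is bounded. If $f_r\to+\infty$ on $\{g>0\}$ and $f_r\to-\infty$ on $\{g<0\}$, then $L(f_r)-L(f_r^g)\to0$.*

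LEMMA 2.3. $\ \liminf_{\|f\|\to\infty}I_\lambda(f)=B(\lambda)$.

**Proof of Theorem 2.1.** Lemma 2.3 gives the assertion about coercivity and shows that $\inf I_\lambda\le B(\lambda)$. Hence any minimizer satisfies the inequality in (a).

Conversely, suppose $I_\lambda(f)\le B(\lambda)$. Either $f$ is a minimizer or $\inf I_\lambda<B(\lambda)$. In the latter case a minimizing sequence is bounded by Lemma 2.3, so a subsequence converges weakly and hence pointwise. As in [11], $L$ converges along this subsequence and $J$ is weakly lower semicontinuous. The limit is a minimizer.

Under N.1, each $L(f^g)$ with $g\in\mathcal D$ equals $L(u^g)$ for some $u\in\mathcal H_0$. Thus $B(\lambda)=B$. By (a), $\lambda\in\Lambda$ exactly when $\lambda J(f)\le2(B-L(f))$ for some $f$, which proves (b).

If $u_0$ minimizes $L$ over $\mathcal H_0$, then $L(u_0)\le\lim_tL(u+tg)=L(u^g)$ for all $u,g\in\mathcal H_0$. Hence $L(u_0)\le B$ and $\lambda^*=\infty$. $\Box$

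### 2.2. Sharpness of the interpolation condition

THEOREM 2.4. *Let $m\ge1$. The following properties of $(\mathcal H,J)$ are equivalent.*

(i) *For each nonzero $g\in\mathcal H_0$ and each $f\in\mathcal H$, some $u\in\mathcal H_0$ equals $f$ on $\{g=0\}$.*

(ii) *For all data such that $L$ has a unique minimizer over $\mathcal H_0$, we have $\Lambda=(0,\infty)$.*

(iii) *For all data, $\lambda\in\Lambda$ implies $(0,\lambda)\subseteq\Lambda$.*

*If (i) fails, then for every $\lambda_0>0$ there are $2m+3$ Bernoulli subjects, each with a covariate law on at most two points, such that $L$ has a unique minimizer over $\mathcal H_0$ and $\Lambda=(\lambda_0,\infty)$.*

**Proof.** See Appendix A. $\Box$

If the reproducing kernel is strictly positive definite, $\mathcal H$ interpolates arbitrary values on finite sets. Then (i) says precisely that $\mathcal H_0$ is a Haar space. The classical null space theorem therefore extends to all randomized covariate data for cubic splines, but not for thin plate splines in the plane.

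### 2.3. Separated data

For nonzero $g\in\mathcal H_0$, put $\beta(g)=\inf_{f\in\mathcal H}L(f^g)$, so that $\beta(g)\ge\inf_{\mathcal H}L$. Call the data **separated** if equality holds for some such $g$.

For Bernoulli responses, write $\sigma(t)=1/(1+e^{-t})$ and $s_i=2y_i-1$. Associate with $g\in\mathcal D$ the signed measure
$$\nu_g=\sum_{i=1}^n\frac{s_iP_i}{P_i(s_ig\ge0)}.$$

THEOREM 2.5.

(a) *If the data are not separated, then $\Lambda$ contains all sufficiently small $\lambda>0$. Assumption N.1 is not needed.*

(b) *Suppose the responses are Bernoulli, $\mu(g=0)=0$ for all nonzero $g\in\mathcal H_0$, and every measurable real function is a $\mu$-a.e. limit of members of $\mathcal H$. Then the data are separated if and only if, for some $g\in\mathcal D$,*
$$\nu_g\ge0\text{ on }\{g>0\},\qquad \nu_g\le0\text{ on }\{g<0\}. \tag{2.2}$$
*If (2.2) holds with $\nu_g\ne0$, then $\Lambda=\emptyset$.*

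**Proof.** See Appendix A. $\Box$

In the setting of (b), with linearly independent $P_i$, the estimate thus exists for some $\lambda$ if and only if no $g$ satisfies (2.2). The condition is a gradient criterion of the kind used for mixture likelihoods by Lindsay (1983) [10].

For example, take $P_i=N(w_i,1)$ with $w=(-2,-0.1,0.1,2)$ and $y=(0,1,0,1)$. For $g(x)=x$, the density of $\nu_g$ has the sign of
$$\frac{e^{-2}}{\Phi(2)}\sinh 2x-\frac{e^{-0.005}}{\Phi(-0.1)}\sinh(x/10),$$
where $\Phi$ is the standard normal distribution function. The first coefficient exceeds $0.13$ and the second is below $2.2$. Since $\sinh2x\ge20\sinh(x/10)$ for $x\geq0$, (2.2) holds. The cubic spline estimate exists for no $\lambda$, although the estimate that ignores the errors exists for every $\lambda$.

## 3. Covariate measurement error (large samples)

### 3.1. Notations and model

Let $m\ge2$ and $J(f)=\int_{\mathbb R}(f^{(m)})^2$. The space $\mathcal H$ consists of the functions with locally absolutely continuous $f^{(m-1)}$ and $J(f)<\infty$. Its norm is given by $\|f\|^2=\sum_{j<m}f^{(j)}(0)^2+J(f)$. Thus $\mathcal H_0$ consists of the polynomials of degree less than $m$, and N.1 holds.

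Let $\phi$ be a known error density, and let $P_i$ have density $\phi(\cdot-w_i)$, where $w_i$ is the recorded covariate. For bounded Borel $p$, put
$$Tp(w)=\int p(x)\phi(x-w)\,dx.$$
We assume Berkson sampling, under which $L$ is the actual negative log likelihood divided by $n$. The pairs $(w_i,y_i)$ are iid, $w_i$ has law $\rho$, and $y_i$ given $w_i$ is Bernoulli with mean $M_0(w_i)$. Here $M_0=T\sigma(f^*)$ for a real Borel function $f^*$. The **design** $\rho$ has compact support $W$.

A **step** is an indicator $1_A$ with $A=\{g>0\}$ and $0\ne g\in\mathcal H_0$. The risk of a mean function $M$ is
$$R(M)=-\int\{M_0\log M+(1-M_0)\log(1-M)\}\,d\rho.$$
"With high probability" means with probability at least $1-Ce^{-n/C}$, for some $C$ independent of $n$.

### 3.2. Existence of the estimator

The first result holds for every error density.

PROPOSITION 3.1. *Suppose $f\in\mathcal H$ satisfies $R(T\sigma(f))<R(T1_A)$ for every step $1_A$. Then there is $\lambda_1>0$ such that $\lambda^*\ge\lambda_1$ with high probability. If $f\in\mathcal H_0$, one may take $\lambda_1=\infty$.*

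**Proof.** See Appendix A. $\Box$

If $f^*\in\mathcal H$, the hypothesis holds with $f=f^*$ unless $M_0$ agrees on $W$ with some $T1_A$. Selecting $\lambda$ by cross validation, however, calls for the estimate along the whole range of $\lambda$. Whether it exists there depends on the shape of $\phi$.

DEFINITION. The density $\phi$ is a **Pólya frequency function of order $m$**, written $\mathrm{PF}_m$, if $\det[\phi(x_i-w_j)]_{i,j\le l}\ge0$ for all $l\le m$, $x_1<\dots<x_l$ and $w_1<\dots<w_l$.

ASSUMPTION E.1. The density $\phi$ is positive and real analytic on $\mathbb R$, and $\int|x|^{m-1}\phi(x)\,dx<\infty$.

THEOREM 3.2. *Assume E.1.*

(a) *Suppose $\phi$ is $\mathrm{PF}_m$. For every compactly supported design with at least $m$ support points and every real Borel $f^*$, we have $\Lambda=(0,\infty)$ with high probability.*

(b) *Suppose $\phi$ is not $\mathrm{PF}_m$. For every $\lambda_0>0$ there are a finite design with at least $m$ points, a function $f^*\in C_c^\infty(\mathbb R)$ and $\lambda_1>0$ such that, with high probability,*
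$$(0,\lambda_1)\subseteq\Lambda\subseteq(0,\lambda_0).$$

The normal and logistic densities are $\mathrm{PF}_m$ for all $m$, and $\mathrm{PF}_2$ is equivalent to log-concavity; see Schoenberg (1951) [13] and Karlin (1968) [9]. With normal errors, $m$ design points therefore suffice, just as they do without errors. Student's $t$ errors with more than $m-1$ degrees of freedom fall under (b), which also shows that $0<\lambda^*<\infty$ does occur. Under E.1, $g(x)=x$ always belongs to $\mathcal D$, so $I_\lambda$ is never coercive.

The proof needs two lemmas, established in Appendix A. An $l$-dimensional space of continuous functions on $\mathbb R$ is a *Chebyshev space* if no nonzero member has $l$ zeros. Given any $l-1$ distinct points, such a space has a member that changes sign at each of them and vanishes nowhere else. This member is the collocation determinant with one point left free.

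LEMMA 3.3. *Assume E.1, and let the $c_j$ be finitely many distinct points. The functions $\phi(c_j-\cdot)$ and $\phi'(c_j-\cdot)$ are jointly linearly independent, and so are the translates $\phi(\cdot-c_j)$. If $\phi$ is $\mathrm{PF}_m$ and $1\le i\le k<m$, each of the following lists spans a Chebyshev space of dimension $k+1$:*
$$\{\phi(\cdot-c_j)\}_{j=0}^k,\qquad\{\phi(c_j-\cdot)\}_{j=0}^k,\qquad\{\phi(c_j-\cdot)\}_{j=1}^k\cup\{\phi'(c_i-\cdot)\}.$$

Next let $g=\pm\prod_{j=1}^k(x-c_j)$, with $c_1<\dots<c_k$ and $1\le k<m$. For $\zeta$ near $c=(c_1,\dots,c_k)$, use the same leading sign to define
$$N_\zeta=T1_{\{\pm\prod_j(x-\zeta_j)>0\}},\qquad\text{so that}\quad \frac{\partial N_\zeta}{\partial\zeta_j}=-\operatorname{sgn}(g'(c_j))\,\phi(\zeta_j-\cdot).$$

LEMMA 3.4. *Assume E.1. There are constants $\alpha_j$, depending only on $g$, such that*
$$\psi(w)=-\frac{\pi^2}{6}\sum_{j=1}^k\frac{\phi'(c_j-w)}{g'(c_j)|g'(c_j)|}+\sum_{j=1}^k\alpha_j\phi(c_j-w) \tag{3.1}$$
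*has the following property. Let $f_r=t_rg_r+h_r$ with $t_r\to\infty$. Suppose either that $g_r=g$ and $h_r=0$, or that $k=m-1$, $g_r\to g$ in $\mathcal H_0$ and $h_r$ is bounded in $\mathcal H_1$. Then, uniformly on compact sets,*
$$T\sigma(f_r)=N_{\zeta_r}+t_r^{-2}(\psi+o(1)) \tag{3.2}$$
*for some $\zeta_r\to c$. In the first case $\zeta_r=c$.*

**Proof of Theorem 3.2(a).** We show that a polynomial has smaller risk than the best step.

The map $g\mapsto R(T1_{\{g>0\}})$ is lower semicontinuous on the unit sphere of $\mathcal H_0$ by Fatou's lemma, so a best step $1_A$ exists. Constant steps have infinite risk and the others have finite risk. Up to a null set we may therefore write $A=\{g>0\}$, with $g=\pm\prod_{j=1}^k(x-c_j)$ as above. Define
$$Q=\frac{M_0-N_c}{N_c(1-N_c)},\qquad \nu(x)=\int Q(w)\phi(x-w)\,d\rho(w).$$
For uniformly small perturbations $v$,
$$R(N_c+v)=R(N_c)-\int Qv\,d\rho+O\big(\sup\nolimits_W|v|^2\big). \tag{3.3}$$
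Optimality of $c$ gives $\nu(c_j)=0$ for every $j$.

We claim that the continuous function $Q$ has at most $k$ real zeros. Put $d_0=\sigma(f^*)-1_A$. Then $d_0g<0$ a.e. and $Td_0=M_0-N_c$. Suppose $Q$ vanishes at distinct points $w_0,\dots,w_k$. By Lemma 3.3, some combination $v$ of the $\phi(\cdot-w_j)$ has the sign of $g$, so $\int vd_0\,dx<0$. But this integral is a combination of the numbers $Td_0(w_j)=0$. This proves the claim.

It follows that every Chebyshev space of dimension $k+1$ contains a $v$ with $\int Qv\,d\rho>0$. To construct it, let $v$ change sign where $Q$ does, and place its remaining zeros to the right of $W$ and of all zeros of $Q$. With the appropriate sign, $Qv\ge0$ on $W$, with equality only at zeros of $Q$. The integral is positive because $W$ has at least $k+1$ points.

Apply this to the second and third lists in Lemma 3.3. Since $\nu(c_j)=0$ for $1\le j\le k$, we find that $\nu$ has no other zero and that $\nu'(c_j)\ne0$. Hence $\nu/g$ extends to a continuous function without zeros. This function is negative, because $d_0g<0$ and
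$$\int\nu d_0\,dx=\int Q\,(M_0-N_c)\,d\rho>0.$$
Thus $\nu'(c_j)g'(c_j)<0$ for all $j$, and
$$\int Q\psi\,d\rho=-\frac{\pi^2}6\sum_j\frac{\nu'(c_j)}{g'(c_j)|g'(c_j)|}>0.$$
By (3.2) and (3.3), $R(T\sigma(tg))<R(N_c)$ for large $t$. Proposition 3.1, with $f=tg\in\mathcal H_0$, finishes the proof. $\Box$

Part (b) is proved in Appendix B.

## 4. Concluding remarks

Exactly observed subjects are not needed for the estimate to exist. Without them, existence can depend on $\lambda$, on the interpolation properties of the null space and on the shape of the error density.

We have not addressed uniqueness or unknown parameters in the covariate laws. At $\lambda=\lambda^*$ we have only the general criterion of Theorem 2.1(a). The results of Section 2 assume no sampling model, whereas Theorem 3.2 is confined to univariate Berkson errors satisfying E.1. It would be useful to extend it to nonanalytic densities and to several covariates.

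## Appendix A: Technical proofs

Below, $a$ and $C$ denote positive constants whose values may change.

**Proof of Lemma 2.2.** The bounded functions $q_i(f_r)-q_i(f_r^g)$ tend to zero pointwise, so their integrals tend to zero. Since $L(f_r)$ and all the $q_i$ are bounded, each $\int q_i(f_r)\,dP_i$ is bounded away from zero. We may therefore take logarithms. $\Box$

**Proof of Lemma 2.3.** For $g\in\mathcal D$, $I_\lambda(f+tg)\to L(f^g)+\lambda J(f)/2$. This gives the upper bound.

For the lower bound, let $f_r=u_r+h_r$ with $\|f_r\|\to\infty$ and $I_\lambda(f_r)$ converging to a finite limit. As $L$ is bounded below, $h_r$ is bounded in norm, and hence at each point. Along a subsequence, $u_r/\|u_r\|\to g\ne0$. Lemma 2.2 applies and shows that $g\in\mathcal D$ and
$$I_\lambda(f_r)=L(f_r^g)+\lambda J(f_r)/2+o(1)\ge B(\lambda)+o(1).\qquad\Box$$

**Proof of Theorem 2.4.** Property (i) implies N.1 for all data, so (ii) and (iii) follow from Theorem 2.1. It remains to construct the example when (i) fails for a pair $g,f$.

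The evaluations at points of $Z=\{g=0\}$ span a proper subspace of the dual of $\mathcal H_0$. Choose a basis of this subspace from among them, and extend it to a basis of the dual consisting of evaluations at $z_1,\dots,z_m$. The $\mathcal H_0$-interpolant of $f$ at these points differs from $f$ at some $z_0\in Z$. For a function with values $v_j$ at $z_j$, there is therefore a linear form
$$\ell(v)=v_0-\sum_{j=1}^{m-1}a_jv_j$$
that vanishes on $\mathcal H_0$ but not on $\mathcal H$. Consequently every $v\in\mathbb R^{m+1}$ is attained by a member of $\mathcal H$. The minimum of $J$ given $v$ is attained and equals $\kappa\ell(v)^2$, where $\kappa=\|\ell\|^{-2}$.

Take the following subjects:

- one success and one failure at each of $z_1,\dots,z_{m-1}$;
- two successes and one failure at $z_0$;
- one success and one failure with covariate law $(1-\varepsilon)\delta_{z_0}+\varepsilon\delta_{z_m}$.

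Minimizing $nI_\lambda$ is equivalent to minimizing
$$G_\lambda(v_0,\dots,v_{m-1})-\log\{M(1-M)\},\qquad M=(1-\varepsilon)\sigma(v_0)+\varepsilon\sigma(v_m).$$
Here $G_\lambda$ is the negative log likelihood of the exact subjects plus $n\lambda\kappa\ell(v)^2/2$. It is strictly convex and coercive. We let $\lambda=\infty$ denote the problem over $\mathcal H_0$, that is, under the constraint $\ell(v)=0$.

At a minimizer, differentiation in $v_m$ gives $M=1/2$. The whole gradient of the last term then vanishes, so $(v_0,\dots,v_{m-1})$ minimizes $G_\lambda$. Conversely, these two conditions give a global minimizer. Let $p_\lambda$ be the value of $\sigma(v_0)$ at the minimizer of $G_\lambda$. A minimizing $v$ thus exists, and is unique, exactly when
$$(1-\varepsilon)p_\lambda<\tfrac12<(1-\varepsilon)p_\lambda+\varepsilon. \tag{A.1}$$

The minimizer of $G_\lambda$ is determined by
$$\sigma(v_0)=\frac{2-\gamma}3,\qquad\sigma(v_j)=\frac{1+\gamma a_j}2\quad(1\le j<m),\qquad \ell(v)=\frac{\gamma}{n\lambda\kappa}.$$
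The first two equations make $\ell(v)$ a strictly decreasing function of $\gamma$, equal to $\log2$ at zero. The solution $\gamma$ is therefore positive and strictly increasing in $\lambda\in(0,\infty]$, so $p_\lambda$ is strictly decreasing.

Moreover, $a_jv_j\ge0$, so $v_0\ge\ell(v)\ge0$. Hence $p_\lambda\ge1/2$, strictly so for finite $\lambda$. Choose $1-\varepsilon=1/(2p_{\lambda_0})$. Then (A.1) holds exactly for $\lambda_0<\lambda\le\infty$. $\Box$

**Proof of Theorem 2.5.** (a) We first show that $\beta$ is lower semicontinuous on the unit sphere of $\mathcal H_0$. Let $g_r\to g$ with $\beta(g_r)$ bounded. Choose $f_r\in\mathcal H$ so that $F_r=f_r^{g_r}$ satisfies $L(F_r)\le\beta(g_r)+1/r$. Lemma 2.2 gives $L(F_r)-L(F_r^g)\to0$. Also $F_r^g$ is the pointwise limit of $(f_r+tg_r)^g$ as $t\to\infty$, so $L(F_r^g)\ge\beta(g)$. This proves lower semicontinuity.

If the data are not separated, compactness now gives $\inf_g\beta(g)>\inf L$. Choose $f$ with $L(f)<\inf_g\beta(g)$. Since $B(\lambda)\ge\inf_g\beta(g)$, Theorem 2.1(a) applies for all small $\lambda$.

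(b) For measurable $p$ with values in $[0,1]$, define the convex functional
$$F(p)=-\frac1n\sum_i\log\int\{y_ip+(1-y_i)(1-p)\}\,dP_i.$$
We have $L(f)=F(\sigma(f))$. The hypotheses give $\inf L=\inf F$ and $\beta(g)=F(1_{\{g>0\}})$. For $g\in\mathcal D$, the derivative of $F$ at $1_{\{g>0\}}$ along the segment toward $p$ is
$$-\frac1n\int(p-1_{\{g>0\}})\,d\nu_g.$$
It is nonnegative for every $p$ exactly when (2.2) holds. This proves the equivalence.

If also $\nu_g\ne0$, the derivative is positive whenever $0<p<1$. Hence $L(f)>L(0^g)\ge B(\lambda)$ for all $f\in\mathcal H$, and $\Lambda=\emptyset$. $\Box$

**Proof of Proposition 3.1.** We use the usual truncation and compactness argument for likelihoods. The translates $\phi(\cdot-w)$, $w\in W$, form a compact set in $L^1$. Therefore $g\mapsto M_g=T1_{\{g>0\}}$ is continuous from the unit sphere of $\mathcal H_0$ into $C(W)$. For $\eta>0$, the losses
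$$\ell_{\eta,g}(w,y)=-\log\{\eta+yM_g(w)+(1-y)(1-M_g(w))\}$$
thus form a bounded family that is compact in the uniform norm.

Their expectations are continuous in $g$ and increase to $R(M_g)$ as $\eta\downarrow0$. By compactness there are $\eta,\delta>0$ such that all these expectations are at least $R(T\sigma(f))+4\delta$.

Apply Hoeffding's inequality to a finite $\delta$-net of this family and to the bounded loss of $T\sigma(f)$. With high probability,
$$B\ge\inf_g\frac1n\sum_i\ell_{\eta,g}(w_i,y_i)\ge R(T\sigma(f))+2\delta\ge L(f)+\delta.$$
By (2.1), $\lambda^*\ge2\delta/J(f)$. $\Box$

**Proof of Lemma 3.3.** Take the distributional Fourier transform of a linear relation among the stated functions. Since $\widehat\phi\ne0$ near zero, an exponential polynomial with distinct frequencies vanishes on an interval. All its coefficients are therefore zero.

Now assume $\mathrm{PF}_m$, and denote one of the three lists by $v_1,\dots,v_l$, with $v_1>0$. The determinants $\det[v_i(\xi_j)]$ have one weak sign on increasing tuples. For the third list, this follows by taking a limit of difference quotients. The rest is a standard argument for weak Chebyshev spaces; compare Jones and Karlovitz (1970) [8].

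Suppose a member $v$ of the span alternates strictly in sign at $\xi_0<\dots<\xi_l$. Let $\Delta_j$ be the determinant with $\xi_j$ omitted. By analyticity and independence, we can perturb the points so that $\Delta_0\neq0$. Linear dependence gives $\sum_j(-1)^jv(\xi_j)\Delta_j=0$. Yet all terms have the same weak sign and one is nonzero. So no member has $l$ sign changes.

Suppose $v\ne0$ has $l$ zeros, which are isolated by analyticity. Let $l_0$ of them be sign changes, $l_+$ local minima and $l_-$ local maxima. Replacing $v$ by $-v$ if necessary, assume $l_+\ge l_-$. For small $\varepsilon>0$, $v-\varepsilon v_1$ has at least $l_0+2l_+\ge l$ sign changes, a contradiction. $\Box$

**Proof of Lemma 3.4.** Write $t=t_r$. We have $f_r/t\to g$ in $C^1$ on compact sets. In a fixed small neighborhood of $c_j$, $f_r$ therefore eventually has a single zero $\zeta=\zeta_{rj}$, and $\zeta\to c_j$. Put $A_r=f_r'(\zeta)/t$, so that $A_r\to g'(c_j)$.

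The functions $h_r''$ are locally bounded in $L^2$. The first-order Taylor remainder of $h_r$ over a distance $s$ is thus $O(|s|^{3/2})$. For fixed small $\delta$ and $|v|\le\delta t$, it follows that
$$f_r(\zeta+v/t)=A_rv+t^{-1}e_r(v),\qquad |e_r(v)|\le C(1+v^2),\qquad e_r(v)\to\tfrac12g''(c_j)v^2.$$
Furthermore, $f_r(\zeta+v/t)$ and $A_rv$ have the same sign, and both have modulus at least $a|v|$.

Let $S(s)=\sigma(s)-1_{\{s>0\}}$. Away from zero, $S$ is odd and $|S(s)|,|S'(s)|\le e^{-|s|}$. By oddness,
$$t^2\int_{|x-\zeta|\le\delta}S(f_r(x))\phi(x-w)\,dx=\int_{|v|\le\delta t}t\Big\{S\big(f_r(\zeta+\tfrac vt)\big)\phi(\zeta+\tfrac vt-w)-S(A_rv)\phi(\zeta-w)\Big\}dv.$$
For $w$ in a compact set, the integrand is bounded by $C(1+v^2)e^{-a|v|}$. The integral converges uniformly to
$$\phi'(c_j-w)\int vS(g'(c_j)v)\,dv+\tfrac12g''(c_j)\phi(c_j-w)\int v^2\sigma'(g'(c_j)v)\,dv.$$
Since $\int vS(v)\,dv=-\pi^2/6$, summing over $j$ gives a function of the form (3.1).

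Outside these neighborhoods, $g_r$ has the sign of $g$ and $|g_r(x)|\ge a(1+|x|)^k$. When $h_r=0$, this region contributes $O(e^{-at})$. In the second case, Taylor's formula gives $|h_r(x)|\le C|x|^{m-1/2}$. As $k=m-1$, $f_r$ has the sign of $g$ and modulus at least $at/2$ on the part of the region where $|x|\le t^2/C$. The remaining part has $\phi(\cdot-w)$-mass $o(t^{-2})$, because $\phi$ has a finite first moment. $\Box$

## Appendix B: Proof of Theorem 3.2(b)

We construct a step, and a true mean close to its image under $T$, for which every smoothing of the step makes the fit worse.

**Step 1: a determinant of both signs.** Some determinant $\det[\phi(x_i-w_j)]$ of order $l\le m$, with increasing arguments, is negative. If $l<m$, append $x_{l+1}=w_{l+1}=s$. The sum of the new off-diagonal entries is integrable in $s$, so it tends to zero along a sequence $s\to\infty$. As $\phi(0)>0$, the enlarged determinant is negative for some large $s$. We may therefore take $l=m$.

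Fix these $w_1<\dots<w_m$. Put $\Delta(x)=\det[\phi(x_i-w_j)]$ and $V(x)=\prod_{i<j}(x_j-x_i)$. Expanding both determinants gives
$$\int_{\mathbb R^m}\Delta V\,dx=m!\det\Big[\int x^{i-1}\phi(x-w_j)\,dx\Big]=m!\,V(w)>0,$$
because the $(i,j)$ entry is a monic polynomial of degree $i-1$ evaluated at $w_j$. Hence the symmetric analytic function $\Delta V$ takes both signs.

Pass from a point of one sign to a point of the other by changing one coordinate at a time. For generic endpoints no intermediate value is zero, so one such change reverses the sign. We obtain $c_1<\dots<c_{m-1}$ such that $\nu g$ takes both signs, where
$$g(x)=\prod_j(x-c_j),\qquad\nu(x)=\Delta(c_1,\dots,c_{m-1},x)=\sum_{j=1}^m\theta_j\phi(x-w_j).$$

Let $A=\{g>0\}$, let $\psi$ be given by (3.1), and let $E$ be the span of the $\phi(c_j-\cdot)$. These $m-1$ functions and $\psi$ are analytic, and are independent by Lemma 3.3. After a small perturbation of $w_1,\dots,w_m$, they are independent on those points, and $\nu g$ still takes both signs. Their collocation determinant is $\sum_j\theta_j\psi(w_j)\ne0$.

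Obtain $p_1$ from $1_A$ by exchanging zero and one on an interval $U$, and put $d=T(p_1-1_A)$. Then
$$\sum_j\theta_jd(w_j)=-\int_U\nu\operatorname{sgn}(g)\,dx.$$
Choose $U$ so that this has the sign opposite to $\sum_j\theta_j\psi(w_j)$. Since $\theta$ annihilates $E$, the expansion of $d$ in $E\oplus\mathbb R\psi$ on $\{w_1,\dots,w_m\}$ has a negative coefficient of $\psi$.

**Step 2: the design.** Let $\mathcal K$ consist of all steps and all $\sigma(u)$ with $u\in\mathcal H_0$. Every sequence in $\mathcal K$ has a subsequence converging a.e. to a member of $\mathcal K$, so $\mathcal K$ is compact in $L^1(\phi\,dx)$.

Up to a positive factor, $g$ is the only member of $\mathcal H_0$ with its sign pattern. If $p_r\to1_A$ in $\mathcal K$, we can therefore write $p_r$ as $1_{\{g_r>0\}}$ or $\sigma(t_rg_r)$, with $g_r\to g$ and $t_r\to\infty$. Put $\tau_r=0$ in the first case and $\tau_r=t_r^{-2}$ in the second. Lemma 3.4 gives
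$$Tp_r-N_c=\sum_j(\zeta_{rj}-c_j)\,\partial_jN_c+\tau_r\psi+o(|\zeta_r-c|+\tau_r).$$
By independence, $1_A$ is isolated in the compact set
$$\mathcal K'=\{p\in\mathcal K:Tp=N_c\text{ at }w_1,\dots,w_m\}.$$

No other $p\in\mathcal K$ has $Tp=N_c$ on all of $\mathbb R$. Indeed, the distributional derivative of $p-1_A$ is a finite measure with exponentially decaying tails, so its Fourier transform is analytic. If $T(p-1_A)\equiv0$, this transform vanishes near zero, and hence everywhere. Then $p-1_A$ is constant, and the constant must be zero.

Since $\mathcal K'\setminus\{1_A\}$ is compact, we can enlarge $\{w_1,\dots,w_m\}$ to a finite set $W$ such that
$$p\in\mathcal K,\quad Tp=N_c\text{ on }W\quad\Longrightarrow\quad p=1_A. \tag{B.1}$$
From now on, functions of $w$ are regarded as vectors in $\mathbb R^W$. For a law $\rho$ on $W$, put
$$\langle v,v'\rangle=\int\frac{vv'}{N_c(1-N_c)}\,d\rho.$$
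The coefficient of $\psi$ in the projection of $d$ onto $E\oplus\mathbb R\psi$ is negative when $\rho$ is uniform on $\{w_1,\dots,w_m\}$. By continuity it stays negative for a nearby $\rho$ with support $W$, which we now fix. If $d^\perp$ is the component of $d$ orthogonal to $E$, this says that
$$\langle d^\perp,\psi\rangle<0. \tag{B.2}$$

**Step 3: an open set of data with no estimate.** Let $\hat\rho$ be the empirical design and $\hat M$ the vector of success frequencies. Up to an additive constant, $L(f)=K(T\sigma(f))$, where
$$K(M)=\sum_{w\in W}\hat\rho(w)\,\mathrm{kl}(\hat M(w),M(w))$$
and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We claim that for some $\eta_0>0$ we have $\lambda_0\notin\Lambda$ whenever $|\hat\rho-\rho|<\eta_0$ and $\hat M$ lies in the open set
$$\mathcal O=\{N_c+\eta d':0<\eta<\eta_0,\ |d'-d|<\eta_0\}.$$

Suppose not. Then there are data sets with $\hat\rho_r\to\rho$ and $\hat M_r=N_c+\eta_rd_r$, where $0<\eta_r\to0$ and $d_r\to d$, for which $I_{\lambda_0}$ has a minimizer $f_r=u_r+h_r$. Write $M_r=T\sigma(f_r)$. Theorem 2.1(a) gives
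$$K_r(M_r)+\frac{\lambda_0}2J(f_r)\le K_r(N_\zeta)\quad\text{for all }\zeta\text{ near }c. \tag{B.3}$$

Since $K_r(N_c)=O(\eta_r^2)$, we obtain $h_r\to0$ and, by Pinsker's inequality, $M_r\to N_c$. Hence $T\sigma(u_r)\to N_c$. Compactness and (B.1) imply $\sigma(u_r)\to1_A$. As in Step 2, $u_r=t_rg_r$ with $g_r\to g$ and $t_r\to\infty$. Lemma 3.4 yields
$$M_r=N_{\zeta_r}+\tau_r(\psi+o(1)),\qquad\zeta_r\to c,\quad\tau_r=t_r^{-2}>0.$$

Let $\hat\zeta_r$ minimize $K_r(N_\zeta)$ on a small closed ball around $c$ on which $|N_\zeta-N_c|\ge a|\zeta-c|$. Then $\hat\zeta_r-c=O(\eta_r)$, so $\hat\zeta_r$ is eventually an interior point. Define $\langle\cdot,\cdot\rangle_r$ using $\hat\rho_r$ and $N_{\hat\zeta_r}$ in place of $\rho$ and $N_c$.

The vectors $e_r=(\hat M_r-N_{\hat\zeta_r})/\eta_r$ are bounded, and stationarity gives $\langle e_r,\partial_jN_{\hat\zeta_r}\rangle_r=0$ for all $j$. Their limit points lie in $d+E$ and are orthogonal to $E$. Thus $e_r\to d^\perp$.

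With $\delta_r=|\zeta_r-\hat\zeta_r|\to0$, we have
$$M_r-N_{\hat\zeta_r}=\sum_j(\zeta_{rj}-\hat\zeta_{rj})\,\partial_jN_{\hat\zeta_r}+O(\delta_r^2)+\tau_r(\psi+o(1)).$$
By independence, this vector has norm at least $a\delta_r$. The functions $K_r$ are uniformly strongly convex near $N_c$, so
$$\begin{aligned}K_r(M_r)-K_r(N_{\hat\zeta_r})&\ge-\eta_r\langle e_r,M_r-N_{\hat\zeta_r}\rangle_r+a\delta_r^2\\&\ge-\eta_r\tau_r\{\langle d^\perp,\psi\rangle+o(1)\}+(a-C\eta_r)\delta_r^2.\end{aligned}$$
By (B.2), the last expression is positive for large $r$. This contradicts (B.3) and proves the claim.

**Step 4: the regression function.** The set $\mathcal Z=\{Tp:0\le p\le1\}\subset\mathbb R^W$ is convex. It has nonempty interior because distinct translates of $\phi$ are independent. It contains $N_c+\eta d$ for $0\le\eta\le1$, so its interior meets $\mathcal O$.

The images of steps under $T$ form a compact null set in $\mathbb R^W$, since they lie in finitely many smooth families of dimension at most $m-1<|W|$. The vectors $T\sigma(f)$ with $f\in C_c^\infty(\mathbb R)$ are dense in $\mathcal Z$. We can therefore choose $f^*\in C_c^\infty(\mathbb R)$ such that $M_0=T\sigma(f^*)$ lies in $\mathcal O$ and is not the image of a step.

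By Hoeffding's inequality, the conditions of Step 3 hold with high probability. Then $\lambda_0\notin\Lambda$, and Theorem 2.1(b) gives $\Lambda\subseteq(0,\lambda_0)$. Proposition 3.1 with $f=f^*$ gives $(0,\lambda_1)\subseteq\Lambda$ with high probability. $\Box$
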